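# Minimax prediction in the functional linear model with partially observed covariate and missing responses: how many complete curves are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a functional linear model in which $N$ of the $n$ curves are complete, the others are fragments, and on average at most $m$ responses are missing at random given the whole curve. The fragments cover the domain, but two fixed subintervals are never seen together. We determine the minimax prediction rate, up to constants, for bounded data and a known covariance with cosine eigenfunctions and polynomially decreasing eigenvalues. Neither kind of missing data alone changes the complete-data rate $n^{-r}$, but their combination does. When the conditional nonresponse probability is at most $m/n$, bounded away from one, the rate is
$$n^{-r}+\min\{(m/n)^2,\ (m/(nN))^r\}.$$
Hence, once $m\gg n^{1-r/2}$, the complete-data rate is attainable if and only if $N$ is at least of order $m$. We also treat unevenly spread nonresponse and Gaussian curves of known law. The upper bounds assume that curves are recorded continuously on their observed parts. The lower bounds hold for all randomized procedures, including multiple imputation.

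## 1 Introduction

Predicting a real variable from a curve is one of the central problems of functional data analysis. Its standard model is
$$Y=\alpha+\langle\theta,X\rangle+\varepsilon, \tag{1.1}$$
where $X$ is a centered random element of $L^2[0,1]$. For $\vartheta=(\alpha,\theta)$, write $\eta_\vartheta(X)=\alpha+\langle\theta,X\rangle$. An estimator $\hat\vartheta$ is judged by its excess risk
$$\mathcal E(\hat\vartheta)=\mathbb E^\star\big(\eta_{\hat\vartheta}(X_{new})-\eta_\vartheta(X_{new})\big)^2,$$
where $\mathbb E^\star$ integrates over an independent copy $X_{new}$ of $X$. Optimal rates are known for complete data (Crambes, Kneip and Sarda, 2009; Cai and Yuan, 2012) and for discretely sampled curves (Yan and Yao, 2026).

Two kinds of missing data occur in this model. A curve may be seen on only part of its domain (Kraus, 2015; Kneip and Liebl, 2020; Wang et al., 2022), and a response may be unavailable (Crambes and Henchiri, 2019; Febrero-Bande et al., 2019). Crambes et al. (2020, 2022) allow both. They reconstruct the curves, impute the responses once or several times, and bound the prediction error. With $\delta=1$ indicating an available response, their missing at random (MAR) condition is
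$$\mathbb P(\delta=1\mid X,Y)=\mathbb P(\delta=1\mid X). \tag{1.2}$$

The conditioning in (1.2) is on the whole curve, so nonresponse may depend on a part of $X$ that was never recorded. Complete curves protect against this, but they can be scarce. The electricity data of Crambes et al. (2022) contain none, while about 13% of the responses are missing.

The closest minimax results are finite-dimensional. Risebrow and Berrett (2026) treat blockwise missing covariates together with unlabelled observations, everything being missing completely at random. When the covariance is known, their optimal rate does not require two blocks ever to be observed together. Ma et al. (2024), Verchand et al. (2026) and Caramanis et al. (2026) study realisable contamination, in which a fraction of the sample is masked in an arbitrary way. Model (1.2) lies between these settings. It creates a selection bias, but the same mechanism acts on complete curves and on fragments, so the former can correct the latter.

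Our objective is to find the exact cost of this correction. We prove the following, under the assumptions of Sections 2 and 4.1.

- For bounded data and known covariance, we obtain the minimax rate jointly in $n$, $N$ and two nonresponse parameters, with no logarithmic gap. Without complete curves the slope is not identifiable.
- Complete curves *without a response* carry essential information. Deleting them can cost a power of $n$.
- For Gaussian curves and errors of known law, with zero intercept, the same threshold $N\asymp m$ appears for evenly spread nonresponse, once $m$ exceeds $n^{1-r/2}$ by a power of $n$.

Section 2 describes the fragments and Section 3 the estimator. Section 4 states the results and what they imply for the bounds of Crambes et al. (2022). The proofs are in Section 5.

## 2 Partially observed covariate

Let $\phi_1=1$ and $\phi_j(t)=\sqrt2\cos((j-1)\pi t)$ for $j\ge2$. We fix a covariance operator
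$$\Gamma=\sum_{j\ge1}\lambda_j\,\phi_j\otimes\phi_j,\qquad \lambda_j\asymp j^{-a},\quad a>1,$$
and write $\|u\|_s^2=\sum_j j^{2s}\langle u,\phi_j\rangle^2$. The $L^2$ norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$.

The triples $(X_i,Y_i,\delta_i)$ are independent and identically distributed, and the data are
$$(O_i,\ X_i1_{O_i},\ \delta_i,\ \delta_iY_i),\qquad i=1,\dots,n.$$
For $i\le N$ we have $O_i=[0,1]$. The other $O_i$ are independent copies of a random finite union of intervals $O$, independent of the triples. The law of $O$ is known and satisfies two conditions.

**(D.1)** Every point of $[0,1]$ has a relative neighbourhood that is contained in $O$ with positive probability.

**(D.2)** There are two nonempty open intervals $J_0,J_1\subset[0,1]$ such that, almost surely, $O$ is disjoint from at least one of them.

For example, both hold when $O$ is the intersection of $[0,1]$ with a window of fixed length less than one and uniformly distributed centre. Our upper bounds use only (D.1), and our lower bounds only (D.2).

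By (D.1) and compactness, finitely many relatively open intervals $I_\nu$ with $\mathbb P(I_\nu\subset O)>0$ cover $[0,1]$. Let $(\chi_\nu)$ be a smooth partition of unity subordinate to this cover, with each $\chi_\nu$ constant near $0$ and near $1$. Put
$$\zeta_{i\nu}=\frac{1\{I_\nu\subset O_i\}}{\mathbb P(I_\nu\subset O_i)},\qquad w_i=\sum_\nu\zeta_{i\nu}\chi_\nu. \tag{2.1}$$
The $\zeta_{i\nu}$ are bounded, $\mathbb Ew_i=1$, and $w_iX_i$ is observable.

## 3 Weighted regression imputation

Fix $s\ge0$ and let $\Theta=\{(\alpha,\theta):|\alpha|\le1,\ \|\theta\|_s\le1\}$. Let $\Theta_K$ be the subset where $\theta\in\mathrm{Span}(\phi_1,\dots,\phi_K)$. Define the standardized scores
$$z(x)=\big(1,\lambda_1^{-1/2}\langle x,\phi_1\rangle,\dots,\lambda_K^{-1/2}\langle x,\phi_K\rangle\big)$$
and the linear maps
$$\mathcal S\vartheta=\mathbb E[\eta_\vartheta(X)z(X)],\qquad \mathcal D\vartheta=\mathbb E[(1-\delta)\eta_\vartheta(X)z(X)].$$
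When $X$ has covariance $\Gamma$, the first map is known: $\mathcal S\vartheta=(\alpha,(\lambda_j^{1/2}\langle\theta,\phi_j\rangle)_{j\le K})$. Under (1.2), the true parameter solves
$$\mathcal S\vartheta=\mathbb E[\delta Yz(X)]+\mathcal D\vartheta. \tag{3.1}$$

**Algorithm 1.**

*Step 1.* From all available responses, compute $\hat y=n^{-1}\sum_{i\le n}\delta_iY_i\,z(w_iX_i)$.

*Step 2.* Take either $\hat{\mathcal D}=0$ (zero imputation) or
$$\hat{\mathcal D}\vartheta=\frac1N\sum_{i\le N}(1-\delta_i)\,\eta_\vartheta(X_i)\,z(X_i). \tag{3.2}$$

*Step 3.* Let $\hat\vartheta$ minimize $|\mathcal S\vartheta-\hat{\mathcal D}\vartheta-\hat y|$ over $\Theta_K$, taking the minimizer of least norm.

Step 3 is a convex problem. With (3.2), a missing response is imputed by its fitted value only if its curve is complete, and it then receives weight $n/N$. Letting a subsample of nonrespondents stand for all of them is an idea that goes back to Hansen and Hurwitz (1946). Here it is their curves that are recovered, and their responses stay missing.

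## 4 Theoretical results

### 4.1 Assumptions

Fix $\kappa_0\in(0,1)$. For $0\le\mu\le\kappa\le\kappa_0$, let $\mathcal P(\kappa,\mu)$ be the set of laws of $(X,Y,\delta)$ satisfying the following.

**(H.1)** $X$ is centered with covariance $\Gamma$, and $\|X\|\le B$ almost surely.

**(H.2)** Model (1.1) holds with $\vartheta\in\Theta$. The error is centered and independent of $(X,\delta)$, and $|\varepsilon|\le1$.

**(H.3)** $\mathbb P(\delta=0\mid X)\le\kappa$ almost surely, and $\mathbb P(\delta=0)\le\mu$.

Here $B$ is any fixed number above a threshold that depends only on $\Gamma$, $J_0$ and $J_1$. Assumption (H.2) implies (1.2). In (H.3), $m=n\mu$ bounds the expected number of missing responses, while $\kappa$ limits how much they can concentrate on particular curves. Nonresponse is evenly spread when $\kappa=\mu$. The case $\kappa=\kappa_0$ is the usual positivity condition.

Constants $c,C>0$, and those implicit in $\asymp$, depend only on $\Gamma$, $s$, $B$, $\kappa_0$ and the law of $O$. Infima are taken over all estimators of $\vartheta$, possibly randomized, which may use all these quantities as well as $\kappa$ and $\mu$.

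### 4.2 Minimax rate

We first recall the bounds of Crambes et al. (2022) for curves recorded at $p=n^{\eta_1}$ points, $\eta_1\le1/2$. Their Proposition 4.1, taken from Crambes et al. (2020), states that deterministic imputation has prediction error
$$O_{\mathbb P}\Big(p^{-(a-1)/(2(a+2))}+\frac{p^{1/(a+2)}}{n-m}\Big). \tag{4.1}$$
Their Theorem 4.2 states this bound divided by $q$ for $q$ random imputations, provided that $m=O(np^{-(a+3)/(4(a+2))})$.

Put $b=a+2s$, $r=b/(b+1)$, $L=\max(1,N\mu)$ and
$$\Psi=\min\Big\{\kappa\mu,\ \Big(\frac\kappa N\Big)^{r},\ \Big(\frac{\mu^2}{L}\Big)^{b/(a+b)}\Big\}. \tag{4.2}$$
A quotient with denominator $N=0$ is read as $+\infty$. Our main result is the following.

**Theorem 4.1.** *Assume (D.1) and (D.2). For all $n\ge1$, $0\le N\le n$ and $0\le\mu\le\kappa\le\kappa_0$,*
$$\inf_{\hat\vartheta}\sup_{\mathcal P(\kappa,\mu)}\mathbb P\big(\mathcal E(\hat\vartheta)\ge c(n^{-r}+\Psi)\big)\ge\frac17 .$$
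*Conversely, run Algorithm 1 with $K=\lfloor\max(n^{-r},\Psi)^{-1/b}\rfloor$, using (3.2) if and only if $\Delta_1<\Delta_0$, where*
$$\Delta_0=\mu\min(\kappa,\mu K^a),\qquad \Delta_1=\min(\kappa K,\mu K^a)/N .$$
*Then $\sup_{\mathcal P(\kappa,\mu)}\mathbb E\,\mathcal E(\hat\vartheta)\le C(n^{-r}+\Psi)$.*

*If $N=0$ and $\mu>0$, two laws in $\mathcal P(\kappa,\mu)$ with different slopes give the same distribution of the data for every $n$.*

If $\mu=0$ or $N=n$, then $\Psi\le n^{-r}$. The additional term therefore comes from the interaction of the two mechanisms. Substituting in (4.2) gives two special cases.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $m=n\mu$.*

*(i) If $\kappa=\mu$, the minimax risk is of order*
$$n^{-r}+\min\Big\{\Big(\frac mn\Big)^2,\Big(\frac m{nN}\Big)^r\Big\}.$$
*It is $O(n^{-r})$ if and only if $m=O(N+n^{1-r/2})$.*

*(ii) If $\kappa=\kappa_0$ and $s=0$, it is of order*
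$$n^{-r}+\min\Big\{\frac mn,\ \sqrt{\frac m{nN}},\ N^{-r}\Big\}.$$

The next result describes what is lost without the curves of the nonrespondents, or without knowledge of $\Gamma$.

**Proposition 4.3.** *Assume (D.2).*

*(i) Over $\mathcal P(\mu,\mu)$, every estimator that ignores the curves of the units with $\delta_i=0$ has maximal risk at least $c\min\{\mu^2,(1+N)^{-r}\}$.*

*(ii) If the covariance condition in (H.1) is relaxed to $\Gamma/2\preceq\mathrm{Cov}(X)\preceq2\Gamma$, the minimax risk is of order $(1+N)^{-r}$ for all $0\le\mu\le\kappa\le\kappa_0$.*

For example, take $a=2$, $s=0$, $\kappa=\mu$ and $m\asymp N\asymp n^{3/4}$. Algorithm 1 attains $n^{-2/3}$, whereas deleting the nonrespondents gives at best $n^{-1/2}$. Part (ii) is a functional counterpart of the co-observation term of Risebrow and Berrett (2026). It shows that fragments can improve the rate only with additional information on the covariance. Theorem 4.1 measures the obstruction that remains when this information is perfect.

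### 4.3 Gaussian curves

The laws used to prove Theorem 4.1 share their covariance, but not the whole distribution of $X$. We now fix that distribution. Let $\mathcal G(\kappa)$ be the model in which $X$ is centered Gaussian with covariance $\Gamma$, $\varepsilon\sim\mathcal N(0,1)$ is independent of $(X,\delta)$, $\alpha=0$, $\|\theta\|_s\le1$ and $\mathbb P(\delta=0\mid X)\le\kappa$.

**Theorem 4.4.** *Assume (D.1) and (D.2), and fix $\iota>0$. For $n\ge3$, $0\le N\le n$ and $n^{-r/2+\iota}\le\kappa\le\kappa_0$,*
$$\inf_{\hat\vartheta}\sup_{\mathcal G(\kappa)}\mathbb E\,\mathcal E(\hat\vartheta)\asymp n^{-r}+\min\Big\{\frac{\kappa^2}{\log^2n},\Big(\frac\kappa N\Big)^r\Big\},$$
*with constants that also depend on $\iota$. In this range, the rate $n^{-r}$ is attainable if and only if $n\kappa=O(N)$.*

Since the law of $X$ is known here, an external sample of unlabelled curves cannot help, whatever its size. Logarithmic gains from Gaussian tails under selection are due to Ma et al. (2024), and for covariances to Verchand et al. (2026). Our upper bound $\kappa^2/\log^2n$ adapts their idea. What is added here is the dependence on $N$, and a lower bound in which a single MAR mechanism hides the slope from all fragments at once.

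### 4.4 Consequences for reconstruction and multiple imputation

**Remark 4.5.** Crambes et al. (2022) evaluate predictions at a reconstructed new curve. Lemma 5.1 shows that replacing $X_{new}$ by its optimal linear reconstruction from an independent fragment changes $\mathcal E$ by at most a constant factor. The statements below refer to either of these two losses.

**Remark 4.6.** The eigenvalue and eigenfunction assumptions (A.2) and (A.3) of that paper hold, with $a=2$, for $\lambda_j=(1+\pi^2(j-1)^2)^{-1}$. Indeed, the kernel is then $\cosh(t\wedge t')\cosh(1-t\vee t')/\sinh1$. On $[t_0,t_1]$, its eigenfunctions solve $-\phi''+\phi=\phi/\lambda$ with
$$\phi'(t_0)=\tanh(t_0)\phi(t_0),\qquad\phi'(t_1)=-\tanh(1-t_1)\phi(t_1).$$
They are sinusoids with frequencies $(k-1)\pi/(t_1-t_0)+O(1/k)$. The eigenvalues are therefore simple and of order $k^{-2}$, with gaps of order $k^{-3}$. The normalized eigenfunctions are uniformly bounded. So are their extensions, which continue them by multiples of $\cosh t$ on the left and of $\cosh(1-t)$ on the right. The boundedness assumption (A.6) follows from (H.1) and (H.2).

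Take this covariance, $s=0$, $\kappa=\kappa_0$ and $N=0$. Then (4.1) has order $p^{-1/8}$, while the minimax risk has order $n^{-2/3}+m/n$. This has three consequences.

1. With a fixed fraction of missing responses, no method is consistent, even if given $\Gamma$. Without a restriction on $m$, (4.1) needs a further assumption on the observation sets or on nonresponse.
2. The condition $m=O(np^{-5/16})$ of their Theorem 4.2 cannot be relaxed beyond $m=O(np^{-1/8})$ by any method that keeps the rate $p^{-1/8}$ uniformly. Algorithm 1 reaches this limit from continuously recorded fragments.
3. The lower bound holds for every number of imputations. A factor $1/q$ therefore cannot hold uniformly in $q$ and in the law.

The first two consequences do not concern designs with $N\asymp n$, where the minimax rate is $n^{-r}$.

**Remark 4.7.** The lower bounds remain valid after discretization or the addition of independent measurement noise, since these only degrade the data. We do not claim upper bounds for such data. Our tuning also uses $a$, $s$, $\kappa$ and $\mu$, and adaptation is not addressed.

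## 5 Proofs

### 5.1 Preliminary lemmas

**Lemma 5.1.** *For all $u\in L^2[0,1]$ and all $\nu$, we have $\|\Gamma^{1/2}(\chi_\nu u)\|\le C\|\Gamma^{1/2}u\|$. If $X$ is centered with covariance $\Gamma$, and $X^\star$ is its best linear reconstruction from $X1_O$ given $O$, then*
$$c\,\mathbb E\langle u,X\rangle^2\le\mathbb E\langle u,X^\star\rangle^2\le\mathbb E\langle u,X\rangle^2 .$$

*Proof.* Extend functions evenly and 2-periodically. Then $\|\Gamma^{1/2}u\|^2\asymp\sum_{j\in\mathbb Z}(1+|j|)^{-a}|\hat u(j)|^2$. The extension of $\chi_\nu$ is smooth, so multiplication by it convolves $\hat u$ with a rapidly decreasing sequence. The first claim follows from Young's inequality and
$$(1+|j|)^{-a/2}\le(1+|j-j'|)^{a/2}(1+|j'|)^{-a/2}.$$

Let $w$ be the weight (2.1) associated with $O$. Given $O$, the variable $\langle wu,X\rangle$ is a linear functional of the fragment, so it is orthogonal to $\langle u,X-X^\star\rangle$. Since $\mathbb Ew=1$,
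$$\mathbb E\langle u,X\rangle^2=\mathbb E[\langle u,X^\star\rangle\langle wu,X\rangle]\le C\big(\mathbb E\langle u,X^\star\rangle^2\big)^{1/2}\big(\mathbb E\langle u,X\rangle^2\big)^{1/2}.$$
This gives the lower inequality. The upper one holds because $\langle u,X^\star\rangle$ is an orthogonal projection. ∎

**Lemma 5.2.** *For all integers $1\le k\le K$, there are smooth functions $e_0$, supported in $J_0$ and not depending on $(k,K)$, and $e_1,\dots,e_k$, supported in $J_1$, with the following properties. The functions $f_j=\Gamma^{-1}e_j$ satisfy $\langle f_i,e_j\rangle=1\{i=j\}$ and $\|f_0\|_s\le C$. For $x\in\mathbb R^k$,*
$$\Big\|\sum_{j=1}^kx_je_j\Big\|\le CK^{-a/2}|x|,\qquad\Big\|\sum_{j=1}^kx_jf_j\Big\|_s\le CK^{b/2}|x|.$$

*Proof.* Cut $J_1$ into $K+1$ equal intervals, and place inside each a rescaled copy of one nonzero smooth bump. Let $F$ be their span, and take $e\in F$ with $\|e\|=1$. The supports are disjoint, so $\|e^{(l)}\|^2=M_l(K+1)^{2l}$ for each integer $l\ge0$, with $M_l>0$ independent of $e$ and $K$.

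Let $Z$ take the value $\pi(j-1)/(K+1)$ with probability $\langle e,\phi_j\rangle^2$. Parseval's identity gives $\mathbb EZ^{2l}=M_l$. Hence every moment of $Z$ is bounded, and the Paley–Zygmund inequality gives $\mathbb P(Z^2\ge M_1/2)\ge M_1^2/(4M_2)$. It follows that, for each fixed real $t\ge0$,
$$\|e\|_t\asymp K^t\|e\|\qquad(e\in F).$$

Use the inner product $\langle\Gamma^{-1/2}\cdot,\Gamma^{-1/2}\cdot\rangle$. Take a bump $e_0$ in $J_0$ of unit norm, and then orthonormal $e_1,\dots,e_k\in F$ orthogonal to $e_0$. The cosine coefficients of $e_0$ decrease rapidly, so $\|f_0\|_s<\infty$. For $e=\sum_{j\ge1} x_je_j$,
$$|x|\asymp\|e\|_{a/2}\asymp K^{a/2}\|e\|,\qquad\|\Gamma^{-1}e\|_s\asymp\|e\|_{a+s}\asymp K^{a+s}\|e\|\asymp K^{b/2}|x|.\qquad∎$$

The last lemma is a form of Assouad's lemma (see Tsybakov, 2009). Two sign vectors are neighbours if they differ in exactly one coordinate.

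**Lemma 5.3.** *Let $P_\omega$, $\omega\in\{\pm1\}^k$, be laws of the data with slopes $\theta_\omega=\theta_*+d\sum_{j=1}^k\omega_jf_j$, where the $\Gamma^{1/2}f_j$ are orthonormal. If neighbouring laws are at total variation distance at most $1/2$, then every estimator satisfies*
$$\max_\omega P_\omega\big(\|\Gamma^{1/2}(\hat\theta-\theta_\omega)\|^2\ge kd^2/8\big)\ge1/7 .$$

*Proof.* Estimate $\omega_j$ by the sign of $\langle\Gamma(\hat\theta-\theta_*),f_j\rangle$. By Bessel's inequality, the loss is at least $d^2$ times the number of wrong signs. Under the uniform prior, each sign is wrong with probability at least $1/4$. A variable in $[0,k]$ with mean at least $k/4$ is at least $k/8$ with probability at least $1/7$. ∎

We use the squared Hellinger distance $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is subadditive over independent units and decreases under transformations of the data. Total variation is at most $H$.

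Let $g(t)=\cos^2(\pi t/2)1\{|t|\le1\}$. This is a symmetric density with variance $v\in(0,1)$, and $\sqrt g$ is Lipschitz on $\mathbb R$. In all lower bounds $\alpha=0$, and $c_0\in(0,1]$ is a sufficiently small constant. In the bounded constructions, $\varepsilon$ has density $g$ and is independent of all other variables.

### 5.2 Lower bound in Theorem 4.1

It suffices to prove the bound separately for $n^{-r}$ and for $\Psi$.

The first term is classical. Take $\delta\equiv1$ and $X=\sum_j\lambda_j^{1/2}R_j\phi_j$ with independent uniform signs $R_j$, so that $\|X\|^2=\operatorname{tr}\Gamma$. Put $\theta_\omega=d\sum_{j\le k}\omega_j\lambda_j^{-1/2}\phi_j$, with $k=\lceil n^{1/(b+1)}\rceil$ and $d^2=c_0^2/n$. Then $\|\theta_\omega\|_s^2\le Cc_0^2\le1$. Even a fully observed unit has $H^2\le Cd^2$ between neighbours. Lemma 5.3 applies, and $kd^2\ge c_0^2n^{-r}$.

For the second term, assume $\mu>0$. We construct hypotheses that differ only when $J_0$ and $J_1$ are seen together. Wang et al. (2019) used this principle for two coordinates, by changing their covariance. Here the covariance must stay equal to $\Gamma$, so we make the nonrespondents cancel the correlation that is present among the respondents.

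**Step 1: choice of scales.** Put
$$K=\lfloor\Psi^{-1/b}\rfloor,\qquad k=\min(K,\lceil L\rceil),\qquad A_1^2=\min(\kappa/\mu,\ K^a/k).$$
Then $K\ge1$ and $A_1\ge1$. Since $\Psi^{-1/b}\le2K$, definition (4.2) gives
$$\Psi\le\kappa\mu,\qquad N\Psi\le2K\kappa,\qquad L\Psi\le2^aK^a\mu^2 .$$
We deduce that
$$\Psi\le C\mu^2A_1^2,\qquad N\Psi\le Ck\mu A_1^2. \tag{5.1}$$
For the first inequality, use $\mu^2A_1^2=\min(\kappa\mu,\mu^2K^a/k)$ and $k\le2L$. For the second, $k\mu A_1^2=\min(k\kappa,\mu K^a)$, where
$$k\kappa\ge\min(K\kappa,N\mu\kappa)\ge N\Psi/2,\qquad\mu K^a\ge2^{-a}L\Psi/\mu\ge2^{-a}N\Psi.$$
Set $u=c_0\sqrt\Psi/(\mu A_1)$. By (5.1), $u\le1/2$ when $c_0$ is small.

**Step 2: scores and nonresponse.** Let $\xi$ be Bernoulli with parameter $\mu/\kappa$, and let $R=(R_1,\dots,R_k)$ be independent uniform signs, independent of $\xi$. Put $A=A_1$ if $\xi=1$ and $A=A_0$ otherwise, where $A_0\in[0,1]$ is chosen so that $\mathbb EA^2=1$. This is possible because $1\le A_1^2\le\kappa/\mu$. For $\omega\in\{\pm1\}^k$, define
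$$U_j=AR_j,\qquad\rho=\kappa\xi/2,\qquad\psi=u\sin\Big(k^{-1/2}\sum_{j=1}^k\omega_jR_j\Big).$$
Given $(\xi,R)$, draw $(T,\delta)$ with density
$$(1-\rho)\,g(t)\ \text{ on }\{\delta=1\},\qquad\rho\,g(t)(1+\psi t)\ \text{ on }\{\delta=0\}. \tag{5.2}$$
Then $\mathbb P(\delta=0)=\mathbb E\rho=\mu/2$. Since $|\psi T|\le1/2$,
$$\mathbb P(\delta=0\mid\xi,R,T)=\frac{\rho(1+\psi T)}{1+\rho\psi T}\le\frac{3\rho}2\le\kappa. \tag{5.3}$$

By the symmetry of $g$, we have $\mathbb E[T\mid\xi,R]=v\rho\psi$ and $\mathbb ET^2=v$. In particular $\mathbb ET=0$. Moreover,
$$\mathbb E[\psi R_j]=\frac{u\gamma_k\omega_j}{\sqrt k},\qquad\gamma_k=\sqrt k\sin(k^{-1/2})\cos^{k-1}(k^{-1/2})\in[2/5,1].$$
As $\mathbb E[\rho A]=\mu A_1/2$, we obtain $\mathbb E[TU_j]=d\omega_j$, where
$$d=\frac{v\gamma_k\mu A_1u}{2\sqrt k},\qquad kd^2=\Big(\frac{v\gamma_kc_0}2\Big)^2\Psi. \tag{5.4}$$
Finally, put
$$h=d\sum_{j=1}^k\omega_jU_j,\qquad\sigma^2=v-kd^2\ge v/2,\qquad U_0=(T-h)/\sigma .$$
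The variables $U_0,\dots,U_k$ are centered and uncorrelated, with unit variance, for every $\omega$.

**Step 3: the curve and the slope.** Take $e_j$ and $f_j$ from Lemma 5.2. The operator $\Gamma_V=\Gamma-\sum_{j=0}^ke_j\otimes e_j$ is nonnegative, because the $\Gamma^{-1/2}e_j$ are orthonormal. It satisfies $\Gamma_Vf_j=0$.

Let $V$ have covariance $\Gamma_V$ and independent uniform signs as its standardized Karhunen–Loève scores, independently of the variables above. Then $\|V\|^2\le\operatorname{tr}\Gamma$ and $\langle f_j,V\rangle=0$. Define
$$X=V+\sum_{j=0}^kU_je_j,\qquad\theta_\omega=\tau\Big(\sigma f_0+d\sum_{j=1}^k\omega_jf_j\Big).$$

The curve $X$ is centered and has covariance exactly $\Gamma$. By Lemma 5.2, $\|\sum_{j\ge1}U_je_j\|^2\le CK^{-a}kA_1^2\le C$. Also
$$h^2\le(kd^2)(kA_1^2)\le\Psi K^a\le1,$$
so $|U_0|\le C$. Thus $\|X\|$ is bounded by a constant depending only on $\Gamma$, $J_0$ and $J_1$, which gives (H.1).

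Next, $\|\theta_\omega\|_s\le C\tau(1+K^{b/2}\sqrt\Psi)\le1$ for a fixed small $\tau\in(0,1]$. This gives (H.2), and (5.3) gives (H.3). The response is
$$Y=\tau(\sigma U_0+h)+\varepsilon=\tau T+\varepsilon .$$

**Step 4: fragments carry no information on $\omega$.** Condition on $O$, and recall that $V$ is independent of the other variables and has a law free of $\omega$.

If $O$ misses $J_0$, the observation is a function of $(V,\xi,R,\delta,\delta Y)$. Given $(\xi,R)$, we have $\delta=1$ with probability $1-\rho$, and in that case $T$ has density $g$. The law of this vector does not involve $\omega$.

If $O$ misses $J_1$, the observation is a function of $(V,U_0,\delta,\delta Y)$. The construction of $(U_0,T,\delta)$ involves $(\omega,R)$ only through $\sum_j\omega_jR_j$. This sum is independent of $\xi$, and its law is the same for all $\omega$.

By (D.2), one of these two cases always occurs.

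**Step 5: complete curves.** A complete unit is a function of $(V,\xi,R,T-h,\delta,\delta Y)$. Given $(\xi,R)$, the square root of the density of the last three variables, at $T-h=x$ and $Y=y$, is
$$\sqrt{1-\rho}\,\sqrt{g(x+h)}\,\sqrt{g(y-\tau(x+h))}\quad\text{on }\{\delta=1\},$$
$$\sqrt\rho\,\sqrt{g(x+h)}\,\sqrt{1+(x+h)\psi}\quad\text{on }\{\delta=0\}.$$
Replacing $h$ by $h'$ translates functions that are uniformly Lipschitz and have supports of bounded size. It changes them in $L^2$ by at most $C|h-h'|$. Replacing $\psi$ by $\psi'$ changes only the second function, by at most $C\sqrt\rho\,|\psi-\psi'|$.

For neighbours, $|h-h'|=2dA$ and $|\psi-\psi'|\le2u/\sqrt k$. Averaging over $(\xi,R)$ gives
$$H^2\le C(d^2+\mu u^2/k)\le C\mu u^2/k,$$
where the last step uses (5.4) and $\mu A_1^2\le1$. By Step 4 and (5.1), the whole sample has
$$H^2\le\frac{CN\mu u^2}k=\frac{Cc_0^2N\Psi}{k\mu A_1^2}\le Cc_0^2\le\frac14 .$$
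Lemma 5.3 and (5.4) give the bound $\tau^2kd^2/8\ge c\Psi$.

When $N=0$, the construction does not depend on $n$, and Step 4 shows that all $\omega$ give the same law of the data. This proves the last assertion of the theorem. ∎

### 5.3 Upper bound in Theorem 4.1

Write $z=z(X)$, so that $\mathbb Ezz^\top=I$, and let $\bar y=\mathbb E[\delta Yz]$. The weights are independent of the triples and have mean one, so $\mathbb E\hat y=\bar y$. Lemma 5.1 gives $\mathbb E\langle w_iX_i,\phi_j\rangle^2\le C\lambda_j$. Since $Y$ is bounded,
$$\mathbb E|\hat y-\bar y|^2\le CK/n. \tag{5.5}$$

Let $G=\mathbb E[(1-\delta)zz^\top]$. We have $G\preceq\kappa I$ by (H.3), and $|z|^2\le CK^a$ by (H.1). Hence
$$\|G\|_{op}\le C\min(\kappa,\mu K^a),\qquad\operatorname{tr}G\le C\min(\kappa K,\mu K^a).$$
On $\Theta$ we have $|\eta_{\vartheta'}(X)|\le1+B$. The Cauchy–Schwarz inequality then yields
$$\sup_{\vartheta'\in\Theta}|\mathcal D\vartheta'|^2\le(1+B)^2\mu\|G\|_{op}\le C\Delta_0. \tag{5.6}$$
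The map (3.2) is an average of $N$ independent copies of the rank-one operator $(1-\delta)\,z\otimes(1,X)$, whose mean is $\mathcal D$. Bounding the operator norm by the Hilbert–Schmidt norm gives, for this choice,
$$\mathbb E\sup_{\vartheta'\in\Theta}|(\hat{\mathcal D}-\mathcal D)\vartheta'|^2\le\frac{2(1+B^2)\operatorname{tr}G}N\le C\Delta_1. \tag{5.7}$$

Let $\vartheta$ be the true parameter and $\vartheta_K\in\Theta_K$ its truncation. By (3.1),
$$F(\vartheta'):=\mathcal S\vartheta'-\mathcal D\vartheta'-\bar y=\mathbb E[\delta\,\eta_{\vartheta'-\vartheta}(X)z].$$
Let $\Xi$ be the supremum over $\Theta_K$ of the distance between $F$ and its empirical version in Step 3 of the algorithm. By (5.5)–(5.7),
$$\mathbb E\,\Xi^2\le C\big(K/n+\min(\Delta_0,\Delta_1)\big).$$

Bessel's inequality gives $|F(\vartheta_K)|^2\le\mathcal E(\vartheta_K)\le CK^{-b}$. By the definition of $\hat\vartheta$, we have $|F(\hat\vartheta)|\le|F(\vartheta_K)|+2\Xi$. Write $\eta_{\hat\vartheta-\vartheta_K}=x^\top z(\cdot)$. Since $\mathbb E[\delta zz^\top]\succeq(1-\kappa_0)I$,
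$$(1-\kappa_0)|x|\le|F(\hat\vartheta)-F(\vartheta_K)|\le2|F(\vartheta_K)|+2\Xi .$$
As $\mathcal E(\hat\vartheta)=|x|^2+\mathcal E(\vartheta_K)$, we conclude that
$$\mathbb E\,\mathcal E(\hat\vartheta)\le C\Big(K^{-b}+\frac Kn+\min\Big\{\kappa\mu,\frac{\kappa K}N,\frac{\mu^2K^a}L\Big\}\Big). \tag{5.8}$$
For the chosen $K$, the first two terms are at most $C(n^{-r}+\Psi)$. The minimum vanishes if $\mu=0$. Otherwise $K\le\Psi^{-1/b}$, and whichever term attains the minimum in (4.2), the corresponding term in (5.8) is at most $\Psi$. ∎

### 5.4 Proof of Proposition 4.3

(i) Assume $\mu>0$. Use the construction of Section 5.2 with $\kappa=\mu$, $A\equiv1$, $k=K$, and $\Psi$ replaced by $\Psi'=\min\{\mu^2,(1+N)^{-r}\}$. Then $u\le c_0$, and Steps 2–4 are unchanged.

In Step 5, the event $\{\delta=0\}$ now reduces to an atom of mass $\mu/2$ for every $\omega$. Thus $H^2\le Cd^2$ for each complete unit. Since
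$$Nd^2\le c_0^2N\Psi'/K\le2c_0^2N(\Psi')^{1/r}\le2c_0^2,$$
Lemma 5.3 gives the result.

(ii) For the lower bound, take $\delta\equiv1$, $A\equiv1$, $\sigma^2=v$, and $T$ with density $g$, independent of $R$. Put $k=K=\lfloor(1+N)^{1/(b+1)}\rfloor$ and $kd^2=c_0^2(1+N)^{-r}$. Define $h$, $U_0$, $X$ and $\theta_\omega$ as before.

For small $c_0$, the covariance matrix of $(U_0,\dots,U_k)$ lies between $I/2$ and $2I$. Hence $\Gamma/2\preceq\mathrm{Cov}(X)\preceq2\Gamma$. The norm bounds of Step 3 and all of Step 4 still hold, and Step 5 gives a total $H^2\le CNd^2\le Cc_0^2$. Lemma 5.3 applies, and $\mathcal E$ is at least half the loss in that lemma.

For the upper bound, the zero estimator suffices when $N=0$. Otherwise take $K=\lfloor N^{1/(b+1)}\rfloor$ and minimize
$$\Big|N^{-1}\sum_{i\le N}\delta_i\big(\eta_{\vartheta'}(X_i)-Y_i\big)z(X_i)\Big|$$
over $\Theta_K$. The argument for (5.7) gives $\mathbb E\,\Xi^2\le CK/N$. Since $I/2\preceq\mathbb Ezz^\top\preceq2I$, the rest of Section 5.3 holds up to constants and gives the risk bound $C(K^{-b}+K/N)$. ∎

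### 5.5 Proof of Theorem 4.4

**Lower bound.** The term $n^{-r}$ follows as at the start of Section 5.2, with Gaussian scores and errors. For the other term, put
$$\Psi_G=\min\{\kappa^2/\log^2n,(\kappa/N)^r\},\qquad k=K=\lfloor\Psi_G^{-1/b}\rfloor,\qquad kd^2=c_0^2\Psi_G .$$
With the functions of Lemma 5.2, the variables $U_j=\langle f_j,X\rangle$, $0\le j\le k$, are independent standard Gaussians. They are independent of $V=X-\sum_{j=0}^kU_je_j$. Write $U=(U_1,\dots,U_k)$, and set
$$h=d\sum_{j=1}^k\omega_jU_j,\qquad\theta_\omega=\tau\Big(f_0+d\sum_{j=1}^k\omega_jf_j\Big),\qquad\Lambda=-hU_0-h^2/2 .$$
As before, $\|\theta_\omega\|_s\le1$ for a fixed small $\tau$. The response is $Y=\tau(U_0+h)+\varepsilon$.

Let $\bar\Lambda$ be $\Lambda$ clipped to $[-\kappa/4,\kappa/4]$, and take the response probability
$$\Pi=(1-\kappa/2)e^{\bar\Lambda}.$$
Then $\kappa/5\le1-\Pi\le3\kappa/4$, so these laws belong to $\mathcal G(\kappa)$.

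A fragment that misses $J_1$ yields a function of $(V,U_0,\delta,\delta Y)$. Its law is free of $\omega$, because the law of $h$ is.

A fragment that misses $J_0$ yields a function of $(V,U,\delta,\delta Y)$. Let $Q$ be the law of this vector when $V$, $U$, $\delta$ and $Y$ are independent, with $\mathbb P(\delta=1)=1-\kappa/2$ and $Y\sim\mathcal N(0,1+\tau^2)$. Under the probability $e^\Lambda d\mathbb P$, the law of $U$ is unchanged and $U_0+h$ is standard Gaussian, independent of $U$. Thus $Q$ is obtained by substituting $(1-\kappa/2)e^\Lambda$ for $\Pi$ in the density of $(V,U,\delta,\delta Y)$. The total variation distance from the true law to $Q$ is therefore at most
$$\mathbb E|e^\Lambda-e^{\bar\Lambda}|\le\mathbb E\big[(e^\Lambda+2)1\{|\Lambda|>\kappa/4\}\big]=3\,\mathbb P(|\Lambda|>\kappa/4).$$
The equality holds because the law of $\Lambda$ under $e^\Lambda d\mathbb P$ is that of $-\Lambda$ under $\mathbb P$.

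Outside an event of probability at most $2n^{-8}$, both $|U_0|$ and $|h|/\sqrt{kd^2}$ are at most $4\sqrt{\log n}$. There, $|\Lambda|\le24c_0\kappa\le\kappa/4$. All the fragments together thus contribute at most $12n^{-7}\le1/4$ to the total variation distance between two hypotheses.

For a complete unit, condition on $X$. For neighbouring hypotheses, $|\Pi-\Pi'|\le|\Lambda-\Lambda'|$ and $\mathbb E(\Lambda-\Lambda')^2\le8d^2$. The bounds on $1-\Pi$ give
$$H^2\le C\,\mathbb E\Big[\frac{(\Pi-\Pi')^2}\kappa+(h-h')^2\Big]\le\frac{Cd^2}\kappa .$$
Since $N\Psi_G\le2K\kappa$, we have $Nd^2/\kappa\le2c_0^2$. For small $c_0$, the complete units contribute at most $1/4$ in total variation. Lemma 5.3 gives the bound $c\Psi_G$.

**Upper bound $n^{-r}+(\kappa/N)^r$.** For $N\ge1$, use Algorithm 1 with (3.2) and $K=\lfloor\min(n,N/\kappa)^{1/(b+1)}\rfloor$. Gaussian fourth moments give
$$\mathbb E[Y_i^2|z(w_iX_i)|^2]\le CK,\qquad\mathbb E[(1-\delta)|z|^2(1+\|X\|^2)]\le C\kappa K .$$
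These replace boundedness in (5.5) and (5.7). Section 5.3 then gives the risk bound $C(K^{-b}+K/n+\kappa K/N)$, which has the required order.

**Upper bound $n^{-r}+\kappa^2/\log^2n$.** We may assume that $n$ is large, since the zero estimator has bounded risk. Take $K=\lceil(\kappa^{-1}\log n)^{2/b}\rceil$ and put
$$z^\nu=\big(\lambda_j^{-1/2}\langle\chi_\nu X,\phi_j\rangle\big)_{j\le K},\qquad\beta^\nu=\mathbb E[Yz^\nu].$$
Then $\beta:=\sum_\nu\beta^\nu=(\lambda_j^{1/2}\langle\theta,\phi_j\rangle)_{j\le K}$. For a unit vector $x$, the variables $W_\pm=Y\pm x^\top z^\nu$ are centered Gaussian. Their variances are at most $C$ by Lemma 5.1, and
$$x^\top\beta^\nu=(\operatorname{Var}W_+-\operatorname{Var}W_-)/4 .$$

Fix one such variable $W$, with variance $\sigma_W^2$. Put $\ell=\lceil\iota\log n/(r\log4)\rceil$ and
$$Z_i=\delta_i\,\zeta_{i\nu}\,W_i^{2\ell}/(2\ell-1)!!\,.$$
These variables are observable and independent. They have a common mean in $[(1-\kappa)\sigma_W^{2\ell},\sigma_W^{2\ell}]$. Their variances are at most $C4^\ell\sigma_W^{4\ell}$, because $(4\ell-1)!!\le4^\ell((2\ell-1)!!)^2$.

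We apply the median-of-means method (see Lugosi and Mendelson, 2019). Form $M=\lceil C_1(K+\log n)\rceil$ disjoint blocks of size $\lfloor n/M\rfloor$, and let $\hat Z$ be the median of the block means. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-e^{-M/8}$,
$$|\hat Z-\mathbb EZ_1|\le C\,2^\ell\sigma_W^{2\ell}\sqrt{M/n}.$$
We have $2+2/b=2/r$, $n\kappa^{2/r}\ge n^{2\iota/r}$ and $4^\ell\le4n^{\iota/r}$. Therefore
$$\frac{4^\ell M}{n\kappa^2}\le C(\log n)^2n^{-\iota/r}\longrightarrow0 .$$
In particular $M\le n$ for large $n$. On the event above, $\hat Z/\sigma_W^{2\ell}$ lies in $[1-\kappa-o(\kappa),1+o(\kappa)]$. Since $\kappa\le\kappa_0<1$, taking $\ell$-th roots gives $|\hat Z^{1/\ell}-\sigma_W^2|\le C\kappa/\ell$.

Do this for each $\nu$, both signs, and each $x$ in a $1/2$-net of the unit sphere with at most $5^K$ points. For $C_1$ large, all these bounds hold together with probability at least $1-1/n$. Choose $\hat\beta^\nu$ to minimize the largest discrepancy, over the net, between $x^\top\hat\beta^\nu$ and the resulting estimate of $x^\top\beta^\nu$. On the same event, $|\hat\beta^\nu-\beta^\nu|\le C\kappa/\log n$.

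Finally, project $\sum_\nu\hat\beta^\nu$ onto the ball of radius $\|\Gamma\|_{op}^{1/2}$, which contains $\beta$, and call the result $\hat\beta$. The estimator $\hat\alpha=0$, $\hat\theta=\sum_{j\le K}\lambda_j^{-1/2}\hat\beta_j\phi_j$ has risk at most
$$C\big(\kappa^2/\log^2n+K^{-b}+1/n\big)\le C\big(\kappa^2/\log^2n+n^{-r}\big).$$
Using whichever of the two estimators has the smaller bound completes the proof. ∎
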